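# The critical window for estimating entropy and support size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant and Valiant proved that estimating the entropy or the support size of a distribution on $n$ elements to constant additive error takes $\Omega(n/\log n)$ samples. For every fixed accuracy and every fixed failure probability below $1/2$, we determine both sample complexities to within an additive $o(n/\log^2 n)$. Each has the form
$$\frac{\tau^2}{4}\cdot\frac{n}{\log n-3\log\log n+\xi+o(1)},$$
and we identify $\tau$ and $\xi$. The failure probability affects only $\xi$. Estimation therefore becomes reliable within a window of order $n/\log^2n$ samples, and we find the limit of the minimax failure probability at every point of this window. The proof rests on two extremal problems for analytic functions. One is posed on a line and depends on the property. The other is posed on a strip and is common to both properties.

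## 1 Introduction

The entropy of a distribution can be estimated from a sample that misses most of its support. The main theorem of Valiant and Valiant [14], together with their estimator [15], shows that the necessary sample size has order $n/\log n$, and that the same holds for support size. An order of magnitude does not tell us where estimation starts to succeed, how abruptly it does so, or what extra confidence costs. This paper answers these questions.

Consider estimating the support size to within $\epsilon n$, where $\epsilon<1/2$ and all nonzero probabilities are at least $1/n$. Let the failure probability be $\delta<1/2$. Put $\tau=\log\frac1{2\epsilon}$ and $q_\delta=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. We show that the sample complexity is
$$\frac{\tau^2 n}{4\left(\log n-3\log\log n+\log\dfrac{4s_*\tau^3}{e\,q_\delta^2}+o(1)\right)},$$
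where $s_*$ is an absolute constant given by an explicit integral. Entropy obeys the same law, with the same $s_*$. The only changes are that $\tau$ is defined through an approximation problem for the logarithm, and that $\tau^3$ becomes $\tau^2\theta$ for a second constant $\theta$ of that problem. Theorem 1, in Section 3, states both results and the limiting failure probability.

Two scales are involved. In the hardest distributions, almost all the mass lies on probabilities of order $1/n$, and these fix the leading term. A fraction of order $1/\log n$ lies on elements seen about $\log n$ times. These elements cause the variance of a good estimator, and they fix the later terms. We optimize the exchange of bias for variance at this second scale, for the estimator and for the hard instances, and the two answers coincide.

The accuracy and the confidence are fixed throughout, and we give no rate for the $o(1)$ term. Our lower bound uses two random ensembles of distributions, whereas [14] exhibits a single pair.

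### 1.1 Related Work

Paninski [10] showed that entropy can be estimated from $o(n)$ samples, and Raskhodnikova et al. [12] proved a nearly linear lower bound for support size. After [14, 15], the dependence on the accuracy was determined up to constant factors. For entropy it is $\Theta(\frac{n}{\epsilon\log n}+\frac{\log^2n}{\epsilon^2})$, by Wu and Yang [18] and by Jiao, Venkat, Han and Weissman [7].

For support size, Wu and Yang [19] obtained $\Theta(\frac{n}{\log n}\log^2\frac1\epsilon)$. When $\epsilon\to0$ slowly, they placed the constant between $1/(2e^2)$ and $1/2.494$. Theirs is the closest result to ours. The high-confidence bounds of Hao and Orlitsky [6] and Wang's recent bounds for Rényi entropy [17] also concern orders of magnitude. Even an exact leading constant would not detect the $\log\log n$ term, the window, or the dependence on a fixed $\delta$.

Several ideas below come from earlier work.

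- The square-root change of variable and the "fattening" of hard instances by a common component are from [14].
- Lower bounds from two priors follow [9, 3, 18, 19].
- The duality between such bounds and linear estimators is developed by Donoho [4], Valiant and Valiant [16], and Polyanskiy and Wu [11]. The last paper evaluates the resulting programs by complex analysis.
- Approximation by functions of exponential type goes back to Bernstein, and the cosine formula in Appendix A.1 is of classical Chebyshev type; see [1].
- Optimizing boundary moduli against harmonic measure is in the spirit of Szegő's extremal problem [13].
- Lemma 4 is a special case of the Poisson Fock space isometry; see [8].

### 1.2 Outline

Section 2 states the solutions of the two extremal problems, which are proved in Appendices A and B. Section 3 states the main theorem and proves the lower bound. Section 4 constructs the matching estimator.

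### 1.3 Definitions and Examples

Logarithms are natural. We write $n$ for the domain size, $k$ for the sample size, and $poi(\lambda,j)=e^{-\lambda}\lambda^j/j!$. The *fingerprint* of a sample records, for each $j\ge1$, how many elements occur exactly $j$ times. Complex variables are written $z=x+iy$ and $w=X+iY$. The letters $K$ and $\kappa$ denote large and small positive constants whose values may change.

**Definition 1.** In the *entropy problem*, $p$ is any distribution on $[n]$, the target is $H(p)=-\sum_ip_i\log p_i$, and $\epsilon>0$. In the *support problem*, every nonzero $p_i$ is at least $1/n$, the target is $S(p)/n$ with $S(p)=|\{i:p_i>0\}|$, and $0<\epsilon<1/2$.

Let $\mathrm{err}(n,k,\epsilon)$ be the infimum, over possibly randomized estimators using $k$ samples, of the worst-case probability of missing the target by more than $\epsilon$. Let $k^*(n,\epsilon,\delta)$ be the least $k$ with $\mathrm{err}(n,k,\epsilon)\le\delta$.

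**Definition 2.** For support size, let $E(\tau)=e^{-\tau}/2$. For entropy, let $E(\tau)$ be the infimum of $b+(a_++a_-)/(2\tau^2)$ over those $a_\pm,b\ge0$ for which some even real entire function $F$ of exponential type at most 1 satisfies
$$-b-a_-/t^2\le-\log t^2-F(t)\le b+a_+/t^2\qquad(t\in\mathbb R\setminus\{0\}).$$
Put $D=-\tau E'(\tau)$. Put $b=E(\tau)$ for support size and $b=E(\tau)-D/2$ for entropy. Finally, put $\theta=D/b$.

Proposition 5 shows that these quantities are well defined and positive. For entropy, $b$ is also the optimal value of the variable of the same name.

**Example 3.** For support size, $E(\tau)=\epsilon$ gives $\tau=\log\frac1{2\epsilon}$, $D=\tau\epsilon$ and $\theta=\tau$.

#### 1.3.1 Coordinates

Let $L$ be a parameter, which will be close to $\log n$. To an element of probability $p$ we attach
$$\lambda=kp,\qquad t=2\sqrt{L\lambda},\qquad u=t/L,$$
and we put $\tau_L^2=4Lk/n$. Sums over $i$ run over the support.

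For entropy let $T(t)=-\log t^2$. Then
$$H(p)=\log(4Lk)+\sum_ip_iT(t_i),\qquad \sum_ip_i/t_i^2\le\tau_L^{-2}.$$
For support size let $T(t)=\tau_L^2/t^2$. Then $S(p)/n=\sum_ip_iT(t_i)$, and $t_i\ge\tau_L$.

We write $T=T_0-\Lambda$, where $T_0$ decays and $\Lambda$ is entire. For support size take $\Lambda=0$. For entropy take
$$\psi(z)=\Big(\frac{\sin(z/8)}{z/8}\Big)^4,\qquad T_0(t)=2\int_{|t|}^\infty\frac{\psi(s)}s\,ds,$$
so that $\Lambda$ is even and $z\Lambda'(z)=2-2\psi(z)$. Integrating along horizontal rays gives $T_0(z)=O(e^{|y|/2}|z|^{-4})$ for $x\ge0$, $|z|\ge1$. In both problems,
$$|T_0(t)|+|tT_0'(t)|\le K/t^2,\qquad |\Lambda(z)|+|z\Lambda'(z)|\le K\log(2+|z|)\,e^{|y|/2}.\tag{1}$$

#### 1.3.2 Linear Estimators

With $Poi(k)$ samples, the counts $N_i\sim Poi(\lambda_i)$ are independent. Let $f$ be an even real entire function with $|f(z)|\le Ke^{K|z|^2}$. Then $h(\lambda)=\frac\lambda kf(2\sqrt{L\lambda})$ is entire of exponential type. Let $g_f(j)$ be the $j$th derivative of $e^\lambda h(\lambda)$ at 0. We have $g_f(0)=0$ and $\mathbb E\,g_f(Poi(\lambda))=h(\lambda)$. Thus $\sum_ig_f(N_i)$ is an unbiased estimator of $\sum_ip_if(t_i)$.

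**Lemma 4.** *Let $N\sim Poi(\lambda)$, and let $Z$ have density $e^{-|z|^2}/\pi$ on $\mathbb C$. Then*
$$\mathbb E\,g_f(N)^2=\mathbb E|h(\lambda+\sqrt\lambda Z)|^2,\qquad \operatorname{Var}g_f(N)\le\lambda\,\mathbb E|h'(\lambda+\sqrt\lambda Z)|^2.$$
*The second moment per unit of probability, $V_f(u)=\frac k\lambda\mathbb E\,g_f(N)^2$, equals*
$$V_f(u)=\frac{L^2}{4\pi ku^4}\iint_{Y>0}|w|^6|f(Lw)|^2\exp\Big(-LY^2-\frac{L(|w|^2-u^2)^2}{4u^2}\Big)\,dX\,dY.\tag{2}$$

*Proof.* The Charlier polynomials $\partial_\lambda^mpoi(\lambda,j)/poi(\lambda,j)$ form an orthogonal basis for $Poi(\lambda)$, with squared norms $m!/\lambda^m$. The function $g_f$ grows at most exponentially, and its inner products with these polynomials are $h^{(m)}(\lambda)$. Hence $\mathbb E\,g_f(N)^2=\sum_m\lambda^mh^{(m)}(\lambda)^2/m!$.

The powers $Z^m$ are orthogonal with squared norms $m!$, so the first two claims follow by comparing series. For (2), substitute $\lambda+\sqrt\lambda Z=Lw^2/4$ and use $|w^2-u^2|^2=(|w|^2-u^2)^2+4u^2Y^2$. □

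## 2 Two Extremal Problems

### 2.1 An Extremal Problem on the Line (See Appendix A)

Let $\mathcal B$ be the space of entire functions of exponential type at most 1 that are bounded on $\mathbb R$, with the supremum norm on $\mathbb R$. Every $G\in\mathcal B$ satisfies $|G(z)|\le\|G\|e^{|y|}$ and $\|G'\|\le\|G\|$; see [2]. Cauchy's estimate for $G(z)e^{iz}$ gives
$$|G'(z)+iG(z)|\le\|G\|e^y/y\qquad(y>0).\tag{3}$$

In the next statement $\tau>0$ is arbitrary, and for support size $T_0=\tau^2/t^2$. A real $t$ is *admissible* if $t\ne0$ in the entropy problem, or $|t|\ge\tau$ in the support problem.

**Proposition 5.** *For entropy, $E$ is a continuously differentiable decreasing bijection of $(0,\infty)$. In both problems $b,D>0$, and there are an even real $G\in\mathcal B$, numbers $a_\pm\ge0$, and even probability measures $\mu^\pm$ on the admissible set with the following properties. Write $\nu=\mu^+-\mu^-$ and $C(z)=\int\frac{d\nu(t)}{z-t}$.*

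1. *$\pm(T_0-G)(t)\le b+a_\pm/t^2$ for admissible $t$. For support size $a_\pm=0$, and for entropy $a_++a_-=D\tau^2$.*
2. *$\int t^{-2}d\mu^\pm\le\tau^{-2}$ and $\int T_0\,d\nu=2E(\tau)$.*
3. *$G(t)^2+G'(t)^2\to b^2$ as $t\to\infty$.*
4. *$|G(z)|e^{-y}\to b/2$ and $|z^2C(z)|e^y\to4\theta$ as $y\to\infty$, uniformly in $x$.*
5. *On $t>0$, the measure $\mu^++\mu^-$ consists of atoms $t_j$ with $t_{j+1}-t_j\to\pi$ and masses $(2\theta+o(1))/t_j^2$.*

*For support size, these limits and a bound on $\|G\|$ hold uniformly for $\tau$ in compact subsets of $(0,\infty)$.*

### 2.2 An Extremal Problem on the Strip (See Appendix B)

Let
$$P_0(w)=\frac{\pi/2}{\sinh^2(\pi w/2)},\qquad P_1(v)=|P_0(v+i)|=\frac{\pi/2}{\cosh^2(\pi v/2)}.$$
Whenever $u>1$ and $v>0$ appear together, they are related by $u^2=1+v^2$. Set $\alpha(u)=1$ for $0\le u\le1$. For $u>1$ set
$$\alpha(u)=\frac{2vP_0(u)}{2vP_0(u)+uP_1(v)},\qquad\beta(v)=\sqrt{(1-\alpha(u))\,v/u^3}.$$
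The absolute constant in our theorem is
$$s_*=\exp\Big(2\int_1^\infty P_0\log\alpha\,du+2\int_0^\infty P_1\log\beta\,dv\Big).\tag{4}$$

Call a function $A$ *symmetric* if $A(-\bar w)=\overline{A(w)}$. A symmetric entire function can be written $A=A_1+iA_2$, with $A_1$ even, $A_2$ odd, and both real entire.

**Proposition 6.** *(a) For every $0<s<s_*$ there is a symmetric entire $A$ with $A(0)=1$, $A'(0)=A(i)=0$ and $|A(w)|\le Ke^{KY^2-X^2}$, such that*
$$|A(u)|+s\Gamma(u)\le1-\kappa\min(u^2,1)\qquad(u\ge0).\tag{5}$$
*Here $\Gamma(u)=|A(v+i)|^2u^3/v$ for $u>1$, and $\Gamma(u)=0$ for $u\le1$.*

*(b) For every $\eta>0$ there is a symmetric entire $U$ with $U(0)=U'(0)=0$, with $\operatorname{Re}U$ bounded on $\mathbb R$ and $U'$ bounded on every horizontal strip, such that*
$$J_1=\int_0^\infty P_0(u)\big(|e^{U(u)}|-1\big)du,\qquad J_2=\int_0^\infty\frac{P_1(v)^2|e^{U(v+i)}|^2}{u^2P_0(u)|e^{U(u)}|}\,dv$$
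*satisfy $|J_1-\frac12|\le\eta$ and $J_2\le2s_*+\eta$.*

## 3 Lower Bounds for Property Estimation

This section and the next prove the following theorem.

**Theorem 1.** *Consider the entropy problem or the support problem with fixed accuracy $\epsilon$. Let $\tau$ solve $E(\tau)=\epsilon$, and let $\theta$ and $s_*$ be as in Definition 2 and (4). Fix $\xi\in\mathbb R$. If $n\to\infty$ and*
$$k=\frac{\tau^2n}{4\ell},\qquad\ell=\log n-3\log\log n+\xi+o(1),\tag{6}$$
*then*
$$\mathrm{err}(n,k,\epsilon)\longrightarrow\Phi\Big(-2\tau\sqrt{\theta s_*}\;e^{-(\xi+1)/2}\Big).$$
*Consequently, for every fixed $\delta\in(0,\frac12)$,*
$$k^*(n,\epsilon,\delta)=\frac{\tau^2}4\left[\frac n{\log n}+\frac{3n\log\log n}{\log^2n}+\Big(\log\frac{e\,q_\delta^2}{4s_*\tau^2\theta}+o(1)\Big)\frac n{\log^2n}\right].$$

In particular, lowering the failure probability from $\delta$ to $\delta'$ costs $(\frac{\tau^2}2\log\frac{q_{\delta'}}{q_\delta}+o(1))\,n/\log^2n$ further samples.

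Assume (6). We take $L=\ell+c$ for a constant $c$, so that
$$\tau_L^2=\tau^2(1+c/\ell),\qquad Q:=L^2e^L/k\longrightarrow4e^{\xi+c}/\tau^2.\tag{7}$$
In this section, fix $c\in(0,1)$ and then a sufficiently small $\eta>0$. Constants may depend on $c$ and $\eta$, except that the constant in $O(\eta)$ depends only on $\epsilon$.

Take $U=U_1+iU_2$ from Proposition 6(b), and set
$$r(w)=\frac{\pi w^2}2P_0(w)e^{U_1(w)},\qquad\varphi(z)=z-U_2(z/L),\qquad M_0=1+\frac{\theta(J_1-1)+\eta e^{-1/4}}L.$$
The functions $U_1$, $U_2'$ and $\operatorname{Im}U_2$ are bounded on horizontal strips. Thus $r$ is analytic for $|Y|<2$, positive on $\mathbb R$, and exponentially decaying in $|X|$. For real $t$ and $u=t/L$,
$$r(u)=1+O(\min(u^2,1)),\qquad\varphi(t)=t\big(1+O(\min(u^2,1)/L)\big).\tag{8}$$

We start from a slightly adjusted extremal pair $\mu_L^\pm$, with difference $\nu_L$.

- For support size, use the pair from Proposition 5 with parameter $\tau'=\tau_L(1+\eta/L)$.
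- For entropy, put $m=\tau^{-2}$ and $m_L=\tau_L^{-2}(M_0-\eta/L)$. Then $m-m_L=m(c+\theta/2+O(\eta))/L$. As a function of $m$, $E$ has derivative $D/(2m)$. Fix $m'<m$ for which the difference quotient is within $\eta$ of this derivative. Mix the pairs for $m$ and $m'$, giving the second pair weight $(m-m_L)/(m-m')=O(1/L)$. Then $\int t^{-2}d\mu_L^\pm\le m_L$.

By Proposition 5(2),
$$\frac12\int T_0\,d\nu_L=\begin{cases}\epsilon-\big(Dc/2+O(\eta)\big)/L&\text{for support size,}\\ \epsilon-\big(Dc/2+D\theta/4+O(\eta)\big)/L&\text{for entropy.}\end{cases}\tag{9}$$
The Cauchy transform $C_L$ of $\nu_L$ satisfies the limit in Proposition 5(4) as $L,y\to\infty$.

**Definition 7.** Let $\tilde\mu^\pm$ be the image of $r(t/L)\,d\mu_L^\pm(t)$ under $t\mapsto|\varphi(t)|$, plus a common fattening measure. In the coordinate $u$, the latter is $(\eta/L)e^{-u}du$ on $u\ge1/4$. Put $\tilde\nu=\tilde\mu^+-\tilde\mu^-$ and $\bar\mu=(\tilde\mu^++\tilde\mu^-)/2$, and let $M$ be the total mass of $\bar\mu$.

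Our estimates for $\tilde\nu$ come from a contour integral.

**Lemma 8.** *There is a function $B_L\ge0$ on the strip $\frac12\le Y\le\frac32$ with $B_L(w)\le Ke^{-3|X|}$ and $B_L(w)\to2\pi\theta|P_0(w)e^{U(w)}|$ locally uniformly, such that*
$$\Big|\int f\,d\tilde\nu\Big|\le\frac{e^{-LY}}{\pi L}\int_{\mathbb R}|f(Lw)|\,B_L(w)\,dX\tag{10}$$
*for every such $Y$ and every even real entire $f$ of polynomial growth on horizontal strips.*

*Proof.* On $|y|\le1.9L$ we have $\varphi'=1+O(1/L)$ and $\operatorname{Im}\varphi(z)=y+O(1)$. Hence $\varphi$ is injective there, and its image contains $|y|\le1.5L$. By Cauchy's formula and Fubini's theorem,
$$\int f\,d\tilde\nu=\frac1{2\pi i}\oint f(\varphi(z))\,r(z/L)\,C_L(z)\,dz,$$
where the contour is the preimage under $\varphi$ of the lines at heights $\pm LY$. The decay of $r$ disposes of the ends. The two integrands have the same modulus under conjugation, so (10) holds with
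$$B_L(w)=L^2e^{LY}\,\big|r(z/L)C_L(z)/\varphi'(z)\big|,\qquad z=\varphi^{-1}(Lw).$$
Here $z/L=w+O((1+|w|)/L)$ and $y=LY+\operatorname{Im}U_2(z/L)$. The claims about $B_L$ follow from Proposition 5(4), the identity $\operatorname{Re}U=\operatorname{Re}U_1-\operatorname{Im}U_2$, and the decay of $P_0$ at rate $e^{-\pi|X|}$. □

**Lemma 9.** *The masses of $\tilde\mu^\pm$ differ by $O(e^{-L})$, and $M=M_0+o(1/L)$. Also*
$$\int t^{-2}d\tilde\mu^\pm=\int t^{-2}d\mu_L^\pm+O(L^{-2}),\qquad\frac1{2M}\int T\,d\tilde\nu\ge\epsilon+\frac\kappa L.$$

*Proof.* The first claim is (10) with $f=1$ and $Y=1$.

The function $(r(u)-1)/u^2$ is continuous and is $O(1/(1+u^2))$. By Proposition 5(5), $L$ times the average change of mass caused by $r$ is asymptotically a Riemann sum of mesh $\pi/L$. Its limit is
$$\frac{2\theta}\pi\int_0^\infty\frac{r(u)-1}{u^2}du=\theta J_1+\theta\int_0^\infty\Big(P_0(u)-\frac2{\pi u^2}\Big)du=\theta(J_1-1).$$
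The minor component of the entropy mixture does not affect this limit. Adding the fattening gives $M=M_0+o(1/L)$.

By (1) and (8), $r(t/L)T_0(\varphi(t))-T_0(t)=O(u^2/t^2)=O(L^{-2})$. The same holds with $t^{-2}$ in place of $T_0$. The fattening contributes $O(L^{-3})$ to $\int t^{-2}d\tilde\mu^\pm$. By (1) and (10), $\int\Lambda\,d\tilde\nu=O(e^{-L/3})$. Hence $\int T\,d\tilde\nu=\int T_0\,d\nu_L+O(L^{-2})$.

Multiply (9) by $1/M=1+(\theta/2+O(\eta))/L$, and use $b\theta=D$. In both problems the result is
$$\epsilon+\big(D(1-c)/2+O(\eta)\big)/L.$$
This proves the last claim when $\eta$ is small. □

We now turn the measures into distributions. Let $p(t)=t^2/(4Lk)$. The *ensemble* $\pm$ draws a Poisson point process $\{t_i\}$ of intensity $d\tilde\mu^\pm(t)/(Mp(t))$. It creates an element of weight $p(t_i)$ for each point and then normalizes the weights.

**Lemma 10.** *With probability $1-o(1)$, each ensemble produces a distribution allowed by Definition 1, whose target value is within $n^{-1/4}$ of a deterministic number. The numbers for the two ensembles differ by at least $2\epsilon+\kappa/L$.*

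*Proof.* The total weight has mean $1+O(e^{-L})$, and $\sum_ip(t_i)T(t_i)$ has mean $M^{-1}\int T\,d\tilde\mu^\pm=n^{o(1)}$. The variances are $M^{-1}\int p\,d\tilde\mu^\pm$ and $M^{-1}\int pT^2d\tilde\mu^\pm$. Both are at most $n^{-1+o(1)}$, because $r$ decays exponentially. So with probability $1-o(1)$ the total weight is $1+O(n^{-1/3})$ and the second sum is within $n^{-1/3}$ of its mean. Section 1.3.1 and Lemma 9 give the claims about the targets.

For entropy, the number of points is Poisson with mean $n\tau_L^2M^{-1}\int t^{-2}d\tilde\mu^\pm\le n(1-\eta/(2L))$. It is therefore at most $n$ with probability $1-o(1)$.

For support size, (8) shows that every weight is at least $(1+\eta/L)/n$. With probability $1-o(1)$, all normalized weights are thus at least $1/n$. □

Let each element be observed $Poi(kp(t_i))$ times. By the marking theorem for Poisson processes, the fingerprint entries are independent Poisson variables. Their means are
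$$m_j^\pm=\frac1M\int f_j\,d\tilde\mu^\pm,\qquad f_j(t)=\frac k\lambda\,poi(\lambda,j),\quad\lambda=\frac{t^2}{4L}.$$
Write $\bar m_j=(m_j^++m_j^-)/2$ and $d_j=m_j^+-m_j^-$.

**Proposition 11.** *We have $\sup_j|d_j|/\bar m_j\to0$ and $\sum_jd_j^2/\bar m_j\le32\theta J_2/Q+o(1)$.*

*Proof.* We have $|f_j(Lw)|=f_j(L|w|)e^{LY^2/2}$, and $Y^2/2-Y\le-3/8$ on $[\frac12,\frac32]$. Average (10) uniformly over this interval and pass to polar coordinates. This gives
$$|d_j|\le\frac{Ke^{-3L/8}}L\int_{1/2}^\infty f_j(L\rho)\,\rho e^{-3\rho}d\rho.$$
The fattening gives $\bar m_j\ge\frac\eta{LM}\int_{1/4}^\infty f_j(L\rho)e^{-\rho}d\rho$. The first claim follows.

For the second claim, let $(g_j)$ be a finitely supported real sequence and put $f=\sum_jg_jf_j$. Then $M\sum_jg_jd_j=\int f\,d\tilde\nu$. By (2),
$$M\sum_j\bar m_jg_j^2=\int V_f\,d\bar\mu=\frac{L^{1/2}}{4\pi k}\iint_{Y>0}|w|^6|f(Lw)|^2e^{-LY^2}W_L(|w|)\,dX\,dY,\tag{11}$$
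where, with $\bar\mu$ written in the coordinate $u$,
$$W_L(\rho)=L^{3/2}\int u^{-4}\exp\Big(-\frac{L(\rho^2-u^2)^2}{4u^2}\Big)d\bar\mu(u).$$

Near a fixed $\rho>0$, Proposition 5(5) shows that $\bar\mu$ contains atoms with spacing $(\pi+o(1))/L$ and masses $(2\theta+o(1))r(\rho)/(L\rho)^2$. The kernel has width of order $L^{-1/2}$, which is much larger than the spacing. Hence, locally uniformly,
$$W_L(\rho)\ge\sqrt\pi\,\theta\rho^{-4}P_0(\rho)|e^{U(\rho)}|-o(1).$$
The fattening also gives $W_L(\rho)\ge\kappa\rho^{-4}e^{-\rho}$ for all $\rho\ge1/2$.

Average (10) over $Y\in[\frac12,\frac32]$, this time with density $(1+o(1))\sqrt{L/\pi}\,e^{-L(Y-1)^2}$. Apply the Cauchy–Schwarz inequality against (11), and take the supremum over $(g_j)$. We obtain
$$\sum_j\frac{d_j^2}{\bar m_j}\le\frac{4+o(1)}{\pi^{3/2}Q}\int_{1/2}^{3/2}\sqrt{\frac L\pi}\,e^{-L(Y-1)^2}\int_{\mathbb R}\frac{B_L(w)^2}{|w|^6W_L(|w|)}\,dX\,dY.$$
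The inner integrand is at most $Ke^{-5|X|}$, and the outer integral concentrates at $Y=1$. The double integral is therefore at most
$$2\cdot\frac{(2\pi\theta)^2}{\sqrt\pi\,\theta}\,J_2+o(1),$$
which gives the claim. □

**Proposition 12.** *Under (6), $\liminf\mathrm{err}(n,k,\epsilon)\ge\Phi(-2\tau\sqrt{\theta s_*}\,e^{-(\xi+1)/2})$.*

*Proof.* Carry out the construction with $k+k^{4/5}$ in place of $k$; this preserves (6). There are then at least $k$ observations with probability $1-o(1)$.

Give the elements uniformly random distinct labels in $[n]$, and put the observations in random order. Given the weights and its length, this sequence is an independent sample from the normalized distribution. Given the fingerprint, it is uniform among sequences with that fingerprint, so it can be simulated from the fingerprint alone. By Lemma 10, an estimator with worst-case failure probability $\delta$ thus yields a test between the two fingerprint laws, with both error probabilities at most $\delta+o(1)$.

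Pass to a subsequence on which $\sum_jd_j^2/\bar m_j\to\Delta^2$. The log-likelihood ratio of a fingerprint $(\mathcal F_j)$ is $\sum_j\mathcal F_j\log(m_j^+/m_j^-)-\sum_jd_j$. Since $\sup_j|d_j|/\bar m_j\to0$, under the two laws its mean tends to $\pm\Delta^2/2$, its variance tends to $\Delta^2$, and its higher cumulants tend to 0. It is therefore asymptotically normal, and the Neyman–Pearson lemma gives $\delta\ge\Phi(-\Delta/2)-o(1)$.

By Proposition 11 and (7), $\Delta^2\le8\theta\tau^2(2s_*+\eta)e^{-\xi-c}$. Let $\eta\to0$ and then $c\to1$. □

## 4 A Matching Estimator

Now take $c=1$, so that $L=\ell+1$. Fix $0<s<s_*$ and take $A=A_1+iA_2$ from Proposition 6(a). Take $G$, $a_\pm$ and $b$ from Proposition 5, with parameter $\tau$ for entropy and $\tau_L$ for support size. In the second case $b=E(\tau_L)=\epsilon-D/(2L)+O(L^{-2})$. The symbols $D$ and $\theta$ keep their values at $\tau$.

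Put
$$f(z)=A_1(z/L)G(z)-A_2(z/L)G'(z).$$
Our estimator is $\sum_ig_f(N_i)-\sum_ig_\Lambda(N_i)$ plus a constant. We will use the bound
$$|f(Lw)|\le K\exp(LY+KY^2-X^2)\qquad(Y\ge0).\tag{12}$$

**Lemma 13.** *Let $\Gamma_L(u)=8LV_f(u)/(b^2Q)$. Uniformly in $u>0$, $\Gamma_L(u)\le\Gamma(u)+o(1)$. For $u\le1/4$, $\Gamma_L(u)=O(e^{-L/5})$.*

*Proof.* First let $u\le1/4$. By Lemma 4,
$$V_f(u)=k^{-1}\,\mathbb E\big[|\sqrt\lambda+Z|^2|f(Lw)|^2\big],\qquad w^2=u^2+2uZ/\sqrt L,\quad Y\ge0.$$
Here $Y^2=(|w^2|-\operatorname{Re}w^2)/2\le|Z|/(2\sqrt L)$. Since $2Y-3.6Y^4\le0.78$, we get $2LY\le0.78L+0.9|Z|^2$. By (12), $V_f(u)=O(Le^{0.78L}/k)$, which proves the second claim.

For $u\ge1/4$, formula (2) gives
$$\Gamma_L(u)=\frac{2L}{\pi b^2u^4}\iint_{Y>0}|w|^6\big|f(Lw)e^{-LY}\big|^2\exp\Big(-L(Y-1)^2-\frac{L(|w|^2-u^2)^2}{4u^2}\Big)dX\,dY.$$
By (12), the region $|Y-1|>L^{-1/3}$ contributes $o(1)$.

On the remaining region write $f=AG-A_2(G'+iG)$, with $A,A_2$ evaluated at $w$ and $G,G'$ at $Lw$. By (3) and Proposition 5(4),
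$$|f(Lw)|^2e^{-2LY}\le(b^2/4+o(1))|A(w)|^2+O(e^{-X^2}/L).$$
The last term contributes $O(L^{-1/2})$.

Fix a small $\eta>0$ and consider $|X|\le\eta$. Since $A(i)=0$, we have $|A(w)|^2\le K(X^2+(Y-1)^2)$ there. The term $(Y-1)^2$ contributes $O(L^{-1/2})$. The term $X^2$ contributes $O(\eta)$, because $X^2dX\le\eta|w|\,d|w|$ for $0\le X\le\eta$ and $(|w|^2-u^2)^2/u^2\ge(|w|-u)^2$.

On each of the regions $\pm X>\eta$, use the coordinates $(|w|,Y)$, whose Jacobian $|w|/|X|$ is bounded. Multiplied by $L/\pi$, the exponential is an approximate identity at $(u,1)$, uniformly in $u\ge1/4$. For $u>1$ the two regions together contribute at most
$$2\cdot\frac1{2u^4}\,u^6|A(v+i)|^2\,\frac uv+o(1)=\Gamma(u)+o(1),$$
and for $u\le1$ they contribute $o(1)$. Let $\eta\to0$. □

The next lemma shows that the bias is reduced wherever the variance is large.

**Lemma 14.** *Uniformly over admissible $t>0$, with $u=t/L$,*
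$$\pm(T_0-f)(t)\le a_\pm/t^2+b\big(1-s\Gamma_L(u)\big)+O(L^{-2}).$$

*Proof.* We have $T_0-f=A_1(T_0-G)+A_2G'+(1-A_1)T_0$. The last term is $O(u^2/t^2)=O(L^{-2})$.

Let $u\le u_0$, where $u_0\le1/4$ is a small constant. Then $0\le A_1\le1-\kappa u^2$ by (5). Also $A_2=O(u^3)$, so $|A_2G'|\le b\kappa u^2$. The claim follows from Proposition 5(1) and the second part of Lemma 13.

For $u>u_0$ we have $T_0=o(1)$, and $|f|\le(b+o(1))|A(u)|$ by Proposition 5(3). The claim follows from (5) and Lemma 13, since the slack $\kappa u_0^2$ absorbs the $o(1)$ terms. □

**Proposition 15.** *Under (6), $\limsup\mathrm{err}(n,k,\epsilon)\le\Phi(-2\tau\sqrt{\theta s_*}\,e^{-(\xi+1)/2})$.*

*Proof.* We may work with $Poi(k)$ samples. Indeed, replacing $k$ by $k-k^{4/5}$ preserves (6), and the Poisson sample then fits inside the given one with probability $1-o(1)$. All estimates below are uniform in the distribution $p$.

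*Bias.* Put $\bar\Gamma=\sum_ip_i\Gamma_L(u_i)$, which is bounded by Lemma 13. Average Lemma 14 over $p$. For entropy, use $\sum_ip_i/t_i^2\le\tau_L^{-2}$ and take the additive constant to be $\log(4Lk)+(a_+-a_-)/(2\tau_L^2)$. Note that $b+(a_++a_-)/(2\tau_L^2)=\epsilon-D/(2L)$ in this case. For support size take the constant to be 0. In both problems,
$$\epsilon-|\mathrm{bias}|\ge(1-o(1))\Big(\frac D{2L}+bs\bar\Gamma\Big).\tag{13}$$

*The term $g_\Lambda$.* Under the substitution in Lemma 4 we have $LY^2\le|Z|^2$. The variance bound of that lemma and (1) give
$$\operatorname{Var}\sum_ig_\Lambda(N_i)\le\sum_i\lambda_ik^{-2}e^{L/4}n^{o(1)}=n^{-3/4+o(1)}.$$
The fluctuation of this term is therefore $o(1/L)$ with probability $1-o(1)$.

*The term $g_f$.* Its variance $\sigma^2$ is at most $b^2Q\bar\Gamma/(8L)=O(1/L)$. By (13) and the arithmetic–geometric mean inequality,
$$\epsilon-|\mathrm{bias}|\ge(1-o(1))\max\Big\{\frac D{2L},\ 4\sigma\sqrt{\theta s/Q}\Big\}.\tag{14}$$
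For $\lambda=Lw^2/4$ we have $|e^\lambda|=e^{|\lambda|-LY^2/2}$. Cauchy's estimate on the circle $|\lambda|=j$, with Stirling's formula and (12), gives
$$|g_f(j)|\le Kj^{3/2}e^{L/2-4j/L}/k\le n^{-1/3}$$
for all $j$, once $n$ is large.

An error on the side opposite to the bias requires a fluctuation of at least $\epsilon$, which has probability $o(1)$. Consider an error on the side of the bias. If $\sigma\le L^{-2}$, its probability is $o(1)$ by (14) and Chebyshev's inequality. Otherwise the Berry–Esseen theorem applies with error $O(n^{-1/3}L^2)$, and (14) bounds the probability by $\Phi(-4\sqrt{\theta s/Q})+o(1)$. Substitute (7) and let $s\to s_*$. □

*Proof of Theorem 1.* Propositions 12 and 15 give the limit of $\mathrm{err}(n,k,\epsilon)$. This limit is continuous and strictly increasing in $\xi$. It equals $\delta$ at
$$\xi_\delta=\log\frac{4s_*\tau^2\theta}{e\,q_\delta^2}.$$
Since $\mathrm{err}$ is nonincreasing in $k$, the number $k^*(n,\epsilon,\delta)$ satisfies (6) with $\xi=\xi_\delta$. Expanding $1/\ell$ gives the stated formula. □

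## A The Extremal Problem on the Line

We prove Proposition 5.

### A.1 Support Size

Let $\zeta^2=z^2-\tau^2$ and $\chi=\zeta+2\arctan(\zeta/\tau)$. The functions
$$z^2\cos\chi=(\tau^2-\zeta^2)\cos\zeta-2\tau\zeta\sin\zeta,\qquad z^2\zeta\sin\chi=(\tau^2-\zeta^2)\zeta\sin\zeta+2\tau\zeta^2\cos\zeta$$
are even and entire in $z$. At $z=0$ they equal $2\tau^2e^\tau$ and $-2\tau^3e^\tau$. Hence
$$G(z)=\tau^2/z^2-E(\tau)\cos\chi$$
is entire and belongs to $\mathcal B$. Since $\chi$ is real for admissible $t$, item 1 holds.

Define $C(z)=2\tau/(z\zeta\sin\chi)$. The quantity $e^{i\chi}=e^{i\zeta}(\tau+i\zeta)/(\tau-i\zeta)$ has modulus 1 only for real $\zeta$. So the poles of $C$ are the admissible points $\pm t_j$ at which $\chi=j\pi$, for $j\ge0$. They are simple, with residues $(-1)^j2\tau/(t_j^2+2\tau)$, halved when $j=0$.

Let $\nu$ place these residues at the poles, and let $\mu^\pm$ be its positive and negative parts. For large $|z|$ we may choose branches with $\zeta=z+O(1/|z|)$ and $\chi=z+\pi+O(1/|z|)$. Thus $C(z)=O(|z|^{-2}e^{-|y|})$ at a fixed distance from the poles. The residue theorem on large squares shows that $C$ is the Cauchy transform of $\nu$, and that $\nu$ annihilates $\mathcal B$. Therefore
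$$E(\tau)\,|\nu|(\mathbb R)=\int(T_0-G)\,d\nu=\int T_0\,d\nu=-\tau^2C'(0)=2E(\tau).$$
Since also $\nu(\mathbb R)=0$, both $\mu^\pm$ are probability measures, and item 2 holds. Items 3–5 follow from the expansions of $\zeta$ and $\chi$, which are locally uniform in $\tau$. □

### A.2 Entropy

Here we have no formula for the extremal function, so we derive its asymptotics from optimality. Put $m=\tau^{-2}$. In Definition 2 write $G=F+\Lambda$, which lies in $\mathcal B$, and let $R=T_0-G=T-F$.

**Step 1: duality.** Let $\mathcal M$ be the set of even nonnegative measures with mass at most 1 and $\int t^{-2}d\mu\le m$. It is convex and weak-* compact. The map $\mu\mapsto\int T_0\,d\mu$ is continuous on it, since $T_0$ vanishes at infinity and is $o(t^{-2})$ at zero. Let $\mathcal B_0$ consist of the even real members of $\mathcal B$ that vanish at infinity on $\mathbb R$.

The minimax theorem [5] allows max and inf to be exchanged for a function that is affine in each variable and continuous in the variable ranging over a compact convex set. It gives
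$$\max_{\mu^\pm\in\mathcal M}\ \inf_{G\in\mathcal B_0}\frac12\int R\,d\nu=\inf_{G\in\mathcal B_0}\frac12\Big[\max_{\mu\in\mathcal M}\int R\,d\mu+\max_{\mu\in\mathcal M}\int(-R)\,d\mu\Big].$$
The zero measure satisfies both constraints strictly. By Lagrange duality, the two maxima on the right are the least values of $b_\pm+a_\pm m$ subject to $a_\pm,b_\pm\ge0$ and $\pm R\le b_\pm+a_\pm/t^2$. Adding a constant to $G$ equalizes $b_\pm$, so the right side is at least $E(\tau)$.

A maximizing $\nu$ on the left annihilates $\mathcal B_0$. It then annihilates every $G\in\mathcal B$, by symmetry and approximation with $G((1-\eta)t)\sin(\eta t)/(\eta t)$. Integrating the inequalities of Definition 2 gives $\frac12\int T_0\,d\nu\le E(\tau)$. So equality holds, which is item 2.

The infimum defining $E$ is attained. Along a minimizing sequence, $a_\pm$ and $b$ are bounded. So is $\|G\|$, because $\|G'\|\le\|G\|$ implies $\|G\|\le2\sup_{|t|\ge1/2}|G|$. Montel's theorem supplies a limit.

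Fix any optimal $(G,a_\pm,b)$. Until Step 5, *define* $D=(a_++a_-)m$ and $\theta=D/b$. Equality in the duality forces
$$\pm R=b+a_\pm/t^2\ \text{ on }\operatorname{supp}\mu^\pm,\qquad a_\pm\int t^{-2}d\mu^\pm=a_\pm m.\tag{15}$$
It also forces $\mu^\pm$ to have mass 1 if $b>0$. Since $R\to+\infty$ logarithmically at zero, we have $a_+>0$ and $D>0$, and the supports avoid a neighborhood of zero. They are disjoint, and they are discrete by analyticity.

**Step 2: the Cauchy transform.** The contacts in (15) are tangential, so $tR'=\mp2a_\pm/t^2$ on $\operatorname{supp}\mu^\pm$. Also $tT_0'=-2\psi\in\mathcal B$. Hence $\int tG'\,d\nu=2D$, and $t^3G'$ is bounded on $\operatorname{supp}\nu$.

For $g\in\mathcal B$, the function $t\mapsto(g(z)-g(t))/(z-t)$ is in $\mathcal B$. Thus
$$g(z)C(z)=\int\frac{g(t)\,d\nu(t)}{z-t}.\tag{16}$$
Take $g=G'$, and use parity and $|z^2-t^2|\ge y|z|$. For $y>0$ we get
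$$z^2G'(z)C(z)=2D+\int\frac{t^3G'(t)}{z^2-t^2}\,d\nu=2D+O\Big(\frac1{y|z|}\Big).\tag{17}$$

Taking $g=e^{-iz}$ gives $|C(z)|\le2e^{-y}/y$. It also gives $ze^{-iz}C(z)\to\int e^{-it}d\nu=0$ along the ray $\arg z=\pi/4$. By (17), $|zG'(z)|e^{-y}\to\infty$ on that ray. Then (3) gives $G/G'\to i$, and so
$$z^2G(z)C(z)\to2iD\qquad(\arg z=\pi/4).\tag{18}$$

Suppose that $t^2(G-c)$ were bounded on $\operatorname{supp}\nu$ for some constant $c$. Then (16) and $\int(G-c)\,d\nu=0$ would give
$$z^2(G(z)-c)C(z)=\int\frac{z\,t^2(G(t)-c)}{z^2-t^2}\,d\nu=O(1/y),$$
contradicting (18). But $G=\mp b+O(t^{-2})$ on $\operatorname{supp}\mu^\pm$. It follows that $b>0$ and that both supports are unbounded. In particular, $\mu^\pm$ are probability measures, and $G$ has no limit at $+\infty$.

**Step 3: behavior near the real axis.** For $x>0$ put
$$\Omega(z)=\big(b+a_+/z^2-R(z)\big)\big(b+a_-/z^2+R(z)\big),\qquad\Pi(z)=z^4C(z)^2\,\Omega(z).$$
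At each atom, $C$ has a simple pole and $\Omega$ has a zero of order at least 2. So $\Pi$ is analytic.

For $x\ge1$ we have $|\Pi(z)|\le K|z|^4/y^2$. For real $x_0\ge2$, apply the maximum principle to $((z-x_0)^2-1)^2\Pi(z)$ on the disc $|z-x_0|\le1$. On the boundary the first factor has modulus $4y^2$. Thus $\Pi$ has polynomial growth on all of $x\ge2$.

By (18) and conjugation, $\Pi\to4D^2$ along both rays $\arg z=\pm\pi/4$. By the Phragmén–Lindelöf theorems [2], an analytic function of polynomial growth in such a sector, with a common limit along its edges, has that limit uniformly. Hence
$$\Pi(z)\to4D^2\qquad(|z|\to\infty,\ |\arg z|\le\pi/4).\tag{19}$$

Dividing (19) by the square of (17) shows that $G^2+G'^2\to b^2$ as $x\to+\infty$ on the line $y=1$. Every locally uniform limit $g$ of translates $G(\cdot+x)$, as $x\to+\infty$, therefore satisfies $g^2+g'^2=b^2$ identically. This proves item 3.

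Each such $g$ is either $b\cos(\cdot+c)$ for a real $c$, or one of the constants $\pm b$. The set of limits is connected, being the limit set of a continuous path in a compact metric space. The two constants are isolated among the solutions, and $G$ has no limit at infinity. So all the limits are cosines.

The corresponding translates of $\Omega$ tend to $b^2\sin^2(\cdot+c)$. By Hurwitz's theorem, the distant zeros of $\Omega$ near the real axis form clusters of total multiplicity 2, spaced $\pi+o(1)$ apart. By (19), each such zero is a pole of $C$. Hence each cluster is a single atom $t_j$, and
$$\Pi(t_j)=t_j^4\,\nu(\{t_j\})^2\,(b^2+o(1)).$$
Together with (19), this proves item 5.

**Step 4: behavior far from the real axis.** Fix a large $y_0$. By (17) and the bound on $C$, the function $\log|G'(z)e^{iz}|$ is harmonic and $O(\log|z|)$ on $y\ge y_0$. It is therefore the Poisson integral of its boundary values.

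By Step 3, these values are $\log(b/2)+O(e^{-2y_0})$ for large $|x|$. As $y\to\infty$, the Poisson measure of any bounded interval tends to zero, uniformly in $x$. Since $y_0$ is arbitrary, $|G'(z)|e^{-y}\to b/2$ uniformly in $x$. Item 4 now follows from (3) and (17).

**Step 5: dependence on $\tau$.** The preceding steps apply to any optimal $(G,a_\pm,b)$, with the same $\nu$. By item 5, $\nu$ determines $D/b$. Since $b+D/2=E(\tau)$, both $b$ and $D$ are unique.

As a function of $m$, $E$ is an infimum of affine functions. So it is concave and continuous, and $D/(2m)$ is a supergradient. By the compactness in Step 1 and by uniqueness, this supergradient is continuous in $m$. Thus $E$ is continuously differentiable and $-\tau E'(\tau)=D>0$. Our $b$, $D$ and $\theta$ therefore agree with Definition 2, and item 1 holds.

Finally, the choice $G=0$, $b=0$ gives $E\le Km$, so $E\to0$ as $\tau\to\infty$. If $E$ stayed bounded as $\tau\to0$, compactness would give a feasible solution with $a_+=0$, which is impossible. So $E$ is a bijection of $(0,\infty)$. □

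## B The Extremal Problem on the Strip

We prove Proposition 6, using two standard constructions on the strip $0\le Y\le1$.

**Prescribing boundary values.** For even functions $h_0,h_1$ put
$$\gamma(h_0,h_1)=\int_0^\infty P_0h_0\,du+\int_0^\infty P_1h_1\,dv.$$
Thus $\gamma(\log\alpha,\log\beta)=\frac12\log s_*$.

Suppose that $h_0,h_1$ are smooth and compactly supported, and that $h_0=0$ near zero. Let $h$ be the bounded harmonic function with these values on $Y=0$ and $Y=1$. It has bounded derivatives of all orders. Differentiating the Poisson kernels $\frac{\sin\pi Y}{2(\cosh\pi X\mp\cos\pi Y)}$ gives $\partial_Yh(0)=\gamma$, where $\gamma=\gamma(h_0,h_1)$.

Let $U$ be the analytic function with real part $h-\gamma Y$ and $U(0)=0$. It is symmetric, and
$$U'(0)=0,\qquad\operatorname{Re}U(u)=h_0(u),\qquad\operatorname{Re}U(v+i)=h_1(v)-\gamma.\tag{20}$$

**Smoothing.** Let $g$ be $U$ or $e^U$. Convolve its restriction to $\mathbb R$ with a Gaussian of variance $\rho^2$. The result $g_\rho$ is symmetric and entire. We have $g_\rho'=O(e^{Y^2/2\rho^2})$, and the same bound holds for $g_\rho$ when $g=e^U$.

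Shifting the contour shows that, on the strip, $g_\rho$ is the horizontal Gaussian average of $g$. So as $\rho\to0$, $g_\rho$ and its first two derivatives converge uniformly there to those of $g$. By symmetry, $g_\rho(0)$ is real and $g_\rho'(0)$ is purely imaginary.

*Proof of (a).* Put $\alpha_\eta=\max(\alpha,\eta)$ and $\beta_\eta^2=(1-\alpha_\eta)v/u^3$. For small $\eta$ we have $\gamma(\log\alpha_\eta,\log\beta_\eta)>\frac12\log s$.

Let $A^0(w)=(1+w^2)e^{-2w^2}$. The harmonic function $\log|A^0|$ has polynomial growth and one logarithmic singularity on the boundary, so the Poisson formula applies to it. Its value and gradient vanish at 0. Hence $\gamma$ vanishes on its boundary values. Put
$$H_0=\log\alpha_\eta-\log A^0,\qquad H_1=\log\beta_\eta-\log|A^0(\cdot+i)|.$$
Then $\gamma(H_0,H_1)>\frac12\log s$.

Both functions are piecewise continuous, bounded below, and tend to $+\infty$ at infinity. Also $H_0(u)\ge u^2$ on $[0,1]$. We can therefore choose $h_0,h_1$ as above, and $\kappa>0$, with
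$$h_0\le H_0-\kappa\min(u^2,1),\qquad h_1\le H_1,\qquad\gamma(h_0,h_1)\ge\tfrac12\log s.$$
By (20), the function $A=A^0e^U$ satisfies $|A(u)|\le\alpha_\eta e^{-\kappa\min(u^2,1)}$ and $s\Gamma\le1-\alpha_\eta$. This gives (5), with a smaller $\kappa$.

To make $A$ entire, replace $g=e^U$ by
$$\frac{g_\rho(w)}{g_\rho(0)}\exp\Big(-\frac{g_\rho'(0)}{g_\rho(0)}\,w\Big).$$
This keeps $A(0)=1$ and $A'(0)=A(i)=0$, and it gives the required growth bound. As $\rho\to0$, it changes $|A(u)|$ by $o(1)\min(u^2,1)$. It changes $\Gamma$ by $o(1)$ uniformly on $u>1$, because $|A^0(v+i)|^2u^3/v$ is bounded. So (5) persists for small $\rho$. □

*Proof of (b).* We have $\int_0^\infty P_1\,dv=1$ and $u\,du=v\,dv$. The definitions of $\alpha$ and $\beta$ therefore give
$$\int_1^\infty P_0\Big(\frac1\alpha-1\Big)du=\int_0^\infty\frac{P_1}2\,dv=\frac12,\qquad\int_0^\infty\frac{P_1^2\,\alpha}{u^2P_0\,\beta^2}\,dv=\int_0^\infty2P_1\,dv=2.$$
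Let $\omega(v)\in[0,1]$ be a smooth cutoff with compact support in $(0,\infty)$. Apply (20) with $h_1=-\omega\log\beta$, with $h_0=-\omega\log\alpha$ for $u>1$, and with $h_0=0$ on $[0,1]$.

As $\omega$ increases to 1, $e^{-2\gamma}\to s_*$. We have $0\le\alpha^{-\omega}-1\le\alpha^{-1}-1$ and $(\alpha/\beta^2)^\omega\le1+\alpha/\beta^2$, and $P_1^2/(u^2P_0)$ is integrable in $v$. Dominated convergence gives $J_1\to\frac12$ and $J_2\to2s_*$.

Fix such a cutoff close to 1, and replace $U$ by $U_\rho(w)-U_\rho(0)-U_\rho'(0)w$. This function has all the required analytic properties. As $\rho\to0$, its real part differs from that of $U$ by $o(1)$ on the strip, and by $o(1)\min(u^2,1)$ on $\mathbb R$. Hence $J_1$ and $J_2$ change by $o(1)$. □
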